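# The Likelihood Ratio for Linearly Many Separated Sinusoids in Gaussian Noise: Limit Law and a Corrected Penalty Term

Claude

*Autonomous unpublished manuscript*

***Abstract*—Parametric estimates of the number of sinusoids in white Gaussian noise rest on the log-likelihood ratio $G_K$ between orders $K+1$ and $K$. For a fixed true order $K$, Nadler and Kontorovich related $G_K$ to the maximum of a $\chi^2$ random field. We find the limit law of $G_K$ when $K$ may be any fixed fraction below $1/4$ of the record length $n$. We assume that the true frequencies and their negatives are at least $(4\pi+\epsilon)/n$ apart, and impose a lower bound on the amplitudes that holds whenever they stay away from zero. The fitted frequencies are unconstrained. The limit is a Gumbel law, centered by the area of a surface orthogonal to the tangent space of the model. This gives a penalty term with asymptotically exact false alarm rate, for known or unknown noise level. We also show that the field used for fixed $K$ can give the wrong law in this regime, and that the constant $4\pi$ cannot be lowered.**

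***Index Terms*—sinusoids in noise, likelihood ratio test, growing model order, maxima of random fields, false alarm rate.**

## I. INTRODUCTION

Deciding whether a noisy record contains one more periodic component is among the oldest questions of time series analysis [2]. Parametric methods fit models of increasing order and accept sinusoid number $k+1$ when the gain $G_k$ in log-likelihood exceeds a penalty. Their false alarm rate is governed by the law of $G_K$, where $K$ is the true order.

Theorem 1 of Nadler and Kontorovich [1] identifies this law, for fixed $K$, with that of the maximum of a random field. However, a periodic waveform observed over a few periods can have a number of harmonics proportional to the record length $n$. The fitted parameters then absorb a positive fraction of the noise, and neighboring sinusoids are not asymptotically orthogonal.

In this paper we determine the law of $G_K$ for all orders up to $\kappa n$, where $\kappa<1/4$ is fixed. The noise is white and Gaussian. The true frequencies must be separated by a fixed factor more than two Rayleigh lengths (one Rayleigh length is $2\pi/n$), and the amplitudes must not decay too quickly. The likelihood is maximized over all real parameter values, so fitted frequencies may cluster.

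Section II states the problem and reviews earlier work. Section III contains the limit theorem and the resulting penalty term. Section IV examines existing penalties and the sharpness of the theorem, and Section V concludes. The main proofs are in the Appendix.

## II. TESTING FOR AN ADDITIONAL SINUSOID

### A. Problem Formulation

We observe $\mathbf x=f+\sigma\xi\in\mathbb R^n$, where $\xi\sim N(0,I)$ and

$$f=\sum_{j=1}^Kf_j,\qquad f_j(t)=a_j\sin(\omega_jt+\phi_j),\quad t=1,\dots,n,$$

with $a_j>0$ and $0<\omega_j<\pi$. All parameters, including $K$, may depend on $n$.

Let $\mathcal M_k$ be the set of sums of $k$ sinusoids with arbitrary frequencies, phases and amplitudes, zero included. Put $R_k=\inf_{g\in\mathcal M_k}\|\mathbf x-g\|^2$. The generalized likelihood ratio test (GLRT) statistics for known and unknown $\sigma$ are

$$G_K=\frac{R_K-R_{K+1}}{2\sigma^2},\qquad \tilde G_K=\frac n2\ln\frac{R_K}{R_{K+1}}.$$

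We measure distances between frequencies by $d(\omega,\nu)=n\,\mathrm{dist}(\omega-\nu,2\pi\mathbb Z)$ and make two assumptions.

**(A1)** For a fixed $\epsilon>0$, the $2K$ points of $\Omega=\{\pm\omega_1,\dots,\pm\omega_K\}$ are at mutual distance $d\ge4\pi+\epsilon$.

**(A2)** There is $E=E_n\le n$ such that $na_j^2/\sigma^2\ge E$ for all $j$, and

$$(\ln n)^3/E\to0,\qquad K/(E\ln n)\to0 .$$

Assumption (A1) permits $K$ up to $\pi n/(4\pi+\epsilon)$. If the ratios $a_j/\sigma$ are bounded below by any positive constant, (A2) holds for all such $K$.

### B. Previous and Related Work

For $K=0$ the problem is essentially that of the maximum of the periodogram. Turkman and Walker [3] obtained its Gumbel limit over continuous frequencies, and Davies [4] bounded its tail by counting upcrossings. Tests for additional components at a fixed order are treated by Quinn [5] and by Quinn and Hannan [6]. Kharin [7] gives Gumbel approximations for sinusoids that are orthogonal or asymptotically orthogonal.

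The closest result is [1, Theorem 1]. Write $\mathbf{sin}_{\omega,\phi}=(\sin(\omega t+\phi))_{t=1}^n$, and let $P_K^\perp$ project onto the orthogonal complement of $V_K=\mathrm{span}(f_1,\dots,f_K)$. That theorem says that, for fixed $K$, the statistic $G_K$ is asymptotically distributed as

$$M_{\rm NK}=\frac12\sup_{\omega,\phi}\frac{\langle\xi,P_K^\perp\mathbf{sin}_{\omega,\phi}\rangle^2}{\|P_K^\perp\mathbf{sin}_{\omega,\phi}\|^2}.\tag{1}$$

Its proof restricts the estimates to finite grids containing the true frequencies and phases. For $K\ll n$, the authors propose the penalty

$$C_n(\alpha)=\ln n+\tfrac12\ln\ln n-\tfrac12\ln(3\alpha^2/\pi).\tag{2}$$

Baluev [8] gives upcrossing bounds for periodograms with a linear base model. In [9] he suggests linearizing the frequencies already detected, which amounts to the projection used below. Our theorem justifies this linearization for linearly many sinusoids. Conic approximations of likelihood ratios in fixed dimension are developed in [10]. We know of no earlier limit law for $G_K$ with $K$ proportional to $n$.

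## III. MAIN RESULTS

Throughout, $n$ is large, and $c,C$ are positive constants that depend only on $\epsilon$ and on any subscripts shown. "With high probability" (w.h.p.) means with probability tending to one.

### A. The GLRT and the Tangent Field

The tangent space of the model at $f$ is

$$T=\mathrm{span}\{\cos\omega_jt,\ \sin\omega_jt,\ t\cos(\omega_jt+\phi_j):\ j\le K\}.$$

Let $P$ be the orthogonal projector onto $T$, and let $P^\perp=I-P$. For $\omega\in(0,\pi)\setminus\Omega$ and $\phi\in[0,2\pi)$ define

$$\mathbf u(\omega,\phi)=\frac{P^\perp\mathbf{sin}_{\omega,\phi}}{\|P^\perp\mathbf{sin}_{\omega,\phi}\|},\qquad \eta(\omega,\phi)=\langle\xi,\mathbf u(\omega,\phi)\rangle .$$

Let $\mathcal A$ be the area of the parametrized surface $\mathbf u$, and set

$$n_{\rm eff}=\frac{\sqrt3}{\pi^2}\,\mathcal A,\qquad z_n=\ln n+\tfrac12\ln\ln n+\tfrac12\ln\frac{\pi}{12}.$$

**Theorem 1:** *Assume (A1) and (A2).*

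*(i) With high probability,*

$$\Big|G_K-\tfrac12\sup_{\omega,\phi}\eta(\omega,\phi)^2\Big|\le C\frac{(\ln n)^{3/2}}{\sqrt E}+n^{-1/4}.$$

*(ii) Uniformly in $x\in\mathbb R$,*

$$\Pr[G_K\le z_n+x]=\exp\Big(-\frac{n_{\rm eff}}n\,e^{-x}\Big)+o(1).$$

*(iii) The effective length satisfies*

$$n_{\rm eff}=n+O(K+\ln n),\qquad cn\le n_{\rm eff}\le\frac{4\sqrt3}{\pi}(n-3K).$$

The proof is in the Appendix. Informally, fitting $K$ sinusoids removes the noise in all $3K$ directions of $T$. A further sinusoid can fit a new frequency or split an existing component in two. The directions gained by splitting turn out to lie in the closure of the surface $\mathbf u$, so one field describes both possibilities.

**Example:** If $K=o(n)$, then $n_{\rm eff}/n\to1$. Thus $G_K-z_n$ has the standard Gumbel limit, as it does for pure noise, even when the true frequencies are packed as tightly as (A1) allows.

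### B. A Corrected Penalty Term

Let $\hat n_{\rm eff}$ be the value of $n_{\rm eff}$ at the frequencies and phases of a least squares fit of order $K$. For fixed $\alpha\in(0,1)$ put

$$\hat C(\alpha)=z_n+\ln\frac{\hat n_{\rm eff}}n-\ln\ln\frac1{1-\alpha}.$$

**Theorem 2:** *Under (A1) and (A2), the least squares fit exists w.h.p., $\hat n_{\rm eff}/n_{\rm eff}\to1$ in probability, and*

$$\tilde G_K=\frac n{n-3K}\,G_K+o_P(1).\tag{3}$$

*Consequently,*

$$\Pr[G_K>\hat C(\alpha)]\to\alpha,\qquad \Pr\Big[\tilde G_K>\frac n{n-3K}\hat C(\alpha)\Big]\to\alpha .$$

The second test uses only the data and the order being tested.

## IV. THEORETICAL PERFORMANCE ANALYSIS

### A. Comparison of Penalty Terms

**Corollary:** *Assume (A1) and (A2), and let $C_n(\alpha)$ be as in (2).*

*(a) $\Pr[G_K>C_n(\alpha)]=1-\exp(-\alpha n_{\rm eff}/(2n))+o(1)$.*

*(b) If $K\ln n/n\to\gamma\in[0,\infty]$, then $\Pr[\tilde G_K>C_n(\alpha)]\to1-\exp(-\alpha e^{3\gamma}/2)$.*

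*(c) If $K/n\to\kappa$, then $\tilde G_K/\ln n\to1/(1-3\kappa)$ in probability.*

*Proof:* We have $C_n(\alpha)=z_n-\ln(\alpha/2)$. Apply Theorem 1 and (3). □

With unknown noise level, (2) therefore loses control of false alarms once $K\gg n/\ln n$. The MDL penalty $\frac32\ln n$ prefers order $K+1$ to order $K$ w.h.p. when $\kappa>1/9$. The MAP penalty $\frac52\ln n$ of [11] does so when $\kappa>1/5$.

**Remark:** The factor $1/2$ in (a) appears because [1] bounds the two tails of the field separately. Since $\eta(\omega,\phi+\pi)=-\eta(\omega,\phi)$, the two events coincide.

### B. The Choice of Projection Matters

**Proposition 1:** *Let $K/n\to\kappa\in[0.24,0.25)$ and $\sigma=1$. Let $\omega_j=\pi(j-\frac12)/K$ and $f_j(t)=\cos\omega_j(t-\frac{n+1}2)$. Then (A1) and (A2) hold, and*

$$\limsup\Pr[M_{\rm NK}\le z_n]\le e^{-2/\pi}<e^{-0.62}\le\liminf\Pr[G_K\le z_n].$$

Thus the description (1) does not extend to the range of Theorem 1. The proof is in Appendix H.

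### C. The Separation Constant Is Sharp

**Proposition 2:** *Fix $\epsilon\in(0,1)$ and $\sigma=1$. There are signals with all $a_j\ge3$, and with $\Omega$ separated by $d\ge4\pi-\epsilon$, for which $G_K=O_P(1)$.*

By contrast, Theorem 1 gives $G_K/\ln n\to1$ in probability.

*Proof:* Let $t_0=\lceil n/2\rceil$, and let $f$ equal $n$ at $t_0$ and zero elsewhere. For $\omega_j=\pi(j-\frac12)/K$, the sum $\sum_{j\le K}\cos\omega_jm$ vanishes at integers $0<|m|<2K$. Hence

$$f(t)=\frac nK\sum_{j=1}^K\cos\omega_j(t-t_0)\qquad\text{whenever }\ \frac n4<K\le\frac{\pi n}{4\pi-\epsilon}.$$

Each of these representations has the required amplitudes and separation, and all give the same data. The sum of $G_K$ over this range telescopes and is at most $\|\xi\|^2/2$. The range contains at least $cn$ integers, so $\mathbb EG_K\le C$ for one of them. □

## V. SUMMARY AND DISCUSSION

Under (A1) and (A2), the null law of the GLRT depends on the signal asymptotically only through $n_{\rm eff}$, which can be estimated. The pure noise calibration holds for $K=o(n)$ when $\sigma$ is known, and for $K=o(n/\ln n)$ when it is estimated. Theorem 2 gives a calibration valid throughout the range allowed by (A1).

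These results are asymptotic, assume white Gaussian noise, and concern the test at the true order. We do not claim that (A2) is the weakest possible condition on the amplitudes.

## APPENDIX

### A. Overview and Conventions

Lemmas 1 and 2 show that any good fit has a frequency near almost every true one. Lemma 3 describes the surface $\mathbf u$, and Lemma 4 linearizes the fit. These four lemmas are deterministic and use only (A1) and $na_j^2\ge E$. Lemma 5 gives the extreme value law. We then expand the likelihood around the signal shifted by the tangential part of the noise.

By scaling, take $\sigma=1$. Write $e_\omega(t)=e^{i\omega t}$ and $u=t/n$. We use the large sieve inequality of Montgomery and Vaughan [12]: for frequencies at mutual distance $d\ge\delta$, and a window $I$ of $L$ consecutive integers,

$$\Big|\,\big\|\textstyle\sum c_\omega e_\omega\big\|_I^2-L\sum|c_\omega|^2\Big|\le\dfrac{2\pi n}\delta\sum|c_\omega|^2.\tag{4}$$

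For $H\in C^1[0,1]$ let $[H]=\max|H|+\max|H'|$. We have

$$H(t/n)=H(1)-\int_0^1H'(v)\mathbf 1\{t\le nv\}\,dv.\tag{5}$$

Together with (4) and Minkowski's inequality, this gives, for the same frequencies,

$$\big\|\textstyle\sum H_\omega(u)e_\omega\big\|^2\le C_\delta\,n\sum[H_\omega]^2.\tag{6}$$

A *polynomial* is a function $Q(\nu)=\sum_{t\ge0}Q_te^{it\nu}$ with finitely many terms, normed by $\|Q\|^2=\sum|Q_t|^2$. Suppose that $|Q_\omega(\nu)|\le C(1+d(\nu,\omega))^{-2}$ for each $\omega\in\Omega$. Then Parseval's identity and Cauchy–Schwarz give

$$\big\|\textstyle\sum c_\omega Q_\omega\big\|^2\le Cn^{-1}\sum|c_\omega|^2.\tag{7}$$

Define $\beta>0$ by $2\pi/(4\pi+\epsilon)=\frac12-10\beta$. By (4), the Gram matrix of $(e_\omega)_{\omega\in\Omega}$ is at least $\beta nI$ on windows of length at least $(\frac12-9\beta)n$. So for each $\omega\in\Omega$ some polynomial of degree below $(\frac12-9\beta)n$, bounded by $C$, equals $1$ at $\omega$ and $0$ on the rest of $\Omega$.

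Let $\chi_N(\nu)=N^{-1}\sum_{t=0}^{N-1}e^{it\nu}$. Multiplying that polynomial by $\chi_{\lfloor\beta n\rfloor}(\nu-\omega)^5$ gives a polynomial $q_\omega$ with the same values on $\Omega$ and

$$\deg q_\omega\le(\tfrac12-4\beta)n,\qquad|q_\omega(\nu)|\le C(1+d(\nu,\omega))^{-5}.$$

Finally, put $z_\omega(\nu)=n(e^{i(\nu-\omega)}-1)$, so that $\frac2\pi d(\nu,\omega)\le|z_\omega(\nu)|\le d(\nu,\omega)$.

### B. Decoupling of Frequency Clusters

A *cluster* at $\omega$ is a vector $H(u)e_\omega$, where $\prod_{l=1}^k(\partial_u-ip_l)H=0$ with $k\le4$ and $p_l\in[-1,1]$. Its frequencies are the $\omega+p_l/n$, counted with multiplicity.

The divided differences of $p\mapsto e^{ipu}$ at $p_1,\dots,p_l$, for $l\le k$, form a basis of solutions that is continuous in the $p_l$. By compactness, three norms are uniformly equivalent: the coefficient norm in this basis, $\|H\|_{C^2}$, and $n^{-1/2}\|He_\omega\|_I$ for windows $I\subset[1,n]$ of length at least $n/2$.

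A *pair* is a cluster with $k=2$, $p_1=0$ and $|p_2|\le\delta_0$. The constant $\delta_0\in(0,1/4)$ is fixed in the next proof.

**Lemma 1:** *Let $y=y_0+\sum_{\omega\in\Omega'}y_\omega$, where $\Omega'\subset\Omega$ and $y_\omega$ is a pair at $\omega$.*

*(a) Suppose $y_0$ is a sum of clusters with at most 12 frequencies in all, each at distance at least $\delta$ from the frequencies of the pairs. Then $\|y_0\|^2+\sum\|y_\omega\|^2\le C_\delta\|y\|^2$. If the frequency sets of these clusters are also $\delta$ apart, each cluster has norm at most $C_\delta\|y\|$.*

*(b) Suppose $y_0$ is a combination of $m$ arbitrary vectors $e_\nu$. Then, after omitting at most $Cm$ terms, $\sum\|y_\omega\|^2\le C\|y\|^2$.*

*Proof:* We first show that, on any window $I\subset[1,n]$ of length at least $(1-2\beta)n$,

$$\textstyle\sum\|y_\omega\|^2\le C\big\|\sum y_\omega\big\|_I^2.\tag{8}$$

Suppose that $y_\omega=(c_\omega+c'_\omega u)e_\omega$. For a polynomial $Q$ with exponents in $I$,

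$$\textstyle\sum_tQ_ty_\omega(t)=c_\omega Q(\omega)-ic_\omega'Q'(\omega)/n .$$

Take $Q=e^{i(\nu-\omega)\min I}q_\omega^2z_\omega^k$, which vanishes to second order on $\Omega\setminus\{\omega\}$. Testing the whole sum against $Q$ gives $c'_\omega$ for $k=1$. For $k=0$ it gives $c_\omega+O(|c_\omega'|)$, by Bernstein's inequality. The dual form of (7) now yields (8).

A general pair has $u$ replaced by $\int_0^ue^{ip_2v}dv$, which differs from $u$ by $O(\delta_0)$ in $[\cdot]$. By (6), inequality (8) persists if $\delta_0$ is small.

Next let $F(\nu)=\sum_{|k|\le\beta n}F_ke^{ik\nu}$ satisfy $0\le F\le1$. The filtered vector $\sum_kF_ky(t+k)$ is defined on a window as in (8), and has norm at most $\|y\|$ there. By Leibniz' rule for divided differences, the filter acts on the basis of a cluster by a triangular matrix. Its entries are bounded by Bernstein's inequality, and its diagonal consists of the values of $F$ at the frequencies of the cluster. So if $F$ annihilates $y_0$, then (8) bounds all pairs at whose frequencies $F$ is bounded below.

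For (a), we follow the filtering idea of Haraux [13] and take

$$F(\nu)=\prod_l\big(1-|\chi_{\lfloor\beta n/12\rfloor}(\nu-\nu_l)|^2\big),$$

the product being over the frequencies of $y_0$. It is at least $c_\delta$ at distance $\delta$ or more from them. This bounds the pairs, and (6) then bounds $y_0$. For the last assertion, apply to $y_0$ the filter of this form that annihilates all its clusters but one.

For (b), we use the Christoffel function filter of Ostrovskii [14]. Restrict vectors to $N=\lfloor\beta n\rfloor$ samples, let $P_0$ project onto the span of the $m$ exponentials, and put $F(\nu)=1-\|P_0e_\nu\|^2/N$. Then $0\le F\le1$, and $F$ annihilates $y_0$. By (4), the sum of $1-F$ over any 1-separated set is at most $C\operatorname{tr}P_0\le Cm$. Hence $F\ge1/2$ at both frequencies of all but $Cm$ pairs. □

### C. Matching Fitted and True Frequencies

**Lemma 2:** *Let $g$ be a sum of at most $K+1$ sinusoids, and let $\Omega_g$ consist of their frequencies and the negatives of these. Then at most $C\|g-f\|^2/E$ points $\omega\in\Omega$ satisfy $d(\omega,\Omega_g)>\delta_0$.*

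*Proof:* Put $h=g-f$, $\mu=\|h\|^2/E$ and $L=\lfloor n/2\rfloor$. Among polynomials of degree below $L$, let $W_f$ and $W_g$ be the subspaces vanishing on $\Omega$ and $\Omega_g$. Write $P_W$ for the projector onto a subspace $W$. As in the analysis of MUSIC [15], consider

$$\psi(\omega)=n^{-1}\max\{|Q(\omega)|^2:\ Q\in W_g,\ \|Q\|=1\}.$$

For $Q\in W_g$, the sequence $(Q\star g)(t)=\sum_kQ_kg(t+k)$, $1\le t\le L$, vanishes. Hence (4) gives

$$\|Q\star h\|^2=\|Q\star f\|^2\ge cE\sum_{\omega\in\Omega}|Q(\omega)|^2 .$$

Sum over an orthonormal basis of $W_g$. The left sides add up to at most $L\|h\|^2$, so

$$\textstyle\sum_{\omega\in\Omega}\psi(\omega)\le C\mu.\tag{9}$$

The vectors representing evaluation at points of $\Omega$ span $W_f^\perp$, and their Gram matrix is at least $\beta nI$. Thus (9) gives $\operatorname{tr}(P_{W_g}P_{W_f^\perp})\le C\mu$. Since $\dim W_f-\dim W_g\le2$, it follows that

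$$\operatorname{tr}(P_{W_g^\perp}P_{W_f})\le2+C\mu.\tag{10}$$

Let $X_\omega=\mathrm{span}\{q_\omega z_\omega^k:k=1,2,3\}\subset W_f$. By Bernstein's inequality, $|q_\omega|\ge1/2$ where $d(\cdot,\omega)\le c$. A unit vector $v\in X_\omega$ therefore has coefficients $O(\sqrt n)$ in this basis, and

$$|v(\nu)|\le C\sqrt n\,(1+d(\nu,\omega))^{-2}.\tag{11}$$

By (7), $\sum_\omega P_{X_\omega}\le CP_{W_f}$.

*Claim.* There is a constant $c_1>0$ such that, if $d(\omega,\Omega_g)>\delta_0$ and $\psi(\omega)<c_1$, then $\|P_{W_g}v\|\le1/4$ for all unit $v\in X_\omega$.

If not, there is a sequence of instances with $d(\omega,\Omega_g)>\delta_0$ and $\psi(\omega)\to0$, and unit vectors $Q\in W_g$, $v\in X_\omega$ with $|\langle Q,v\rangle|>1/4$. Write $Q=\sqrt n\,\varphi(z_\omega)$, where

$$\varphi(z)=n^{-1/2}\textstyle\sum_tQ_te^{it\omega}(1+z/n)^t,\qquad|\varphi(z)|\le e^{|z|}.$$

By (11) and $|Q|\le\sqrt n$, the region $d(\cdot,\omega)>R$ contributes at most $C/R$ to $\langle Q,v\rangle$. So $\max_{|z|\le R}|\varphi|\ge c$ for a fixed $R$. Along a subsequence, $\varphi$ converges locally uniformly to an entire function $\varphi_\infty\not\equiv0$.

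Let $k\ge0$ be the order of $\varphi_\infty$ at zero. By Hurwitz's theorem, $\varphi$ has $k$ zeros $\zeta_1,\dots,\zeta_k$ tending to $0$, and $\varphi(z)/\prod(z-\zeta_l)\to\varphi_\infty(z)/z^k$ locally uniformly. The polynomial $\tilde Q=Q/\prod(z_\omega-\zeta_l)$ eventually lies in $W_g$, because $|z_\omega|\ge2\delta_0/\pi$ on $\Omega_g$. Its norm stays bounded, since $|\tilde Q|\le2^k|Q|$ where $|z_\omega|\ge1$, and $\tilde Q=O(\sqrt n)$ elsewhere. But $\tilde Q(\omega)/\sqrt n$ has a nonzero limit. This contradicts $\psi(\omega)\to0$ and proves the claim.

Each $\omega$ as in the claim satisfies $\operatorname{tr}(P_{W_g^\perp}P_{X_\omega})\ge45/16$. By (10), there are at most $C(1+\mu)$ of them. If there is at least one, (10) also forces $\mu\ge c$, so their number is at most $C\mu$. By (9), at most $C\mu$ points have $\psi(\omega)\ge c_1$. □

### D. The Family of Planes

Put $A_j=a_j\sqrt n\ge\sqrt E$ and

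$$B_jH=n^{-1/2}\,\mathrm{Im}\big(H(u)e^{i(\omega_jt+\phi_j)}\big),\qquad\mathcal T=\mathbb C+\mathbb R\,iu .$$

Then $f_j=B_jA_j$ and $T=\sum_jB_j\mathcal T$. For $\theta=(\theta_j)$ with $\theta_j=(\zeta_j,\tau_j)\in\mathbb C\times\mathbb R$, let $J\theta=\sum_jB_j(\zeta_j+i\tau_ju)$. By (6) and (8), $c|\theta|\le\|J\theta\|\le C|\theta|$. In particular, $\dim T=3K$.

Let $\Phi_1^p(u)=\int_0^ue^{ipv}dv$ and $\Phi_2^p(u)=\int_0^u\Phi_1^p(v)dv$. Let $\mathcal H_p$ be the real vector space of functions $H$ for which $H''-ipH'$ is a real constant. It equals $\mathbb C+\mathbb C\Phi_1^p+\mathbb R\Phi_2^p$. Since $i\Phi_1^p=iu-p\Phi_2^p$,

$$\mathcal H_p=\mathcal T\oplus\mathbb R\Phi_1^p\oplus\mathbb R\Phi_2^p,\qquad\text{and}\quad\mathcal H_p=\mathcal T\oplus\mathbb Ce^{ipu}\ \text{ if }p\ne0.\tag{12}$$

For $s\in[0,\pi n]$ define an $n\times2$ matrix $V(s)$ as follows.

- If $p=s-n\omega_j$ satisfies $|p|<1$ for some $j$, the columns are $B_j\Phi_1^p$ and $B_j\Phi_2^p$.
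- If $s<1$, they are $n^{-1/2}\cos su$ and $n^{-1/2}\sin(su)/s$, extended continuously to $s=0$. If $s>\pi n-1$, use these vectors at $\pi n-s$, multiplied by $(-1)^t$.
- Otherwise they are the *ordinary* columns $n^{-1/2}\cos su$ and $n^{-1/2}\sin su$.

Derivatives of $V$ refer to the formula in use. Let $\mathcal C_s=T+\mathrm{range}\,V(s)$, and let $\Pi_s$ project onto $\mathcal C_s\cap T^\perp$.

By (12), $\mathcal C_s=T+\mathrm{span}(\cos su,\sin su)$ unless $s$ is $0$, $\pi n$ or some $n\omega_j$. So the three formulas describe a single family of planes, and $\mathbf u(s/n,\cdot)$ traces the unit circle in the range of $\Pi_s$.

**Lemma 3:** *The projectors $\Pi_s$ have rank two, are smooth in $s$, and have the following properties. In (P2) and (P3), $s,s'\in[1,\pi n-1]$.*

*(P1) $\|\Pi_s^{(k)}\|\le C$ for $k\le3$.*

*(P2) $\|\Pi_s'v\|\ge c\|v\|$ for $v$ in the range of $\Pi_s$.*

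*(P3) $\|\Pi_s\Pi_{s'}\|\le1-c_\gamma$ if $|s-s'|\ge\gamma>0$.*

*(P4) $\sum_k\|\Pi_{s_k}v\|^2\le C\|v\|^2$ for all $v\in\mathbb R^n$ and all 1-separated points $s_k$.*

*(P5) Changing every $n\omega_j$ and $\phi_j$ by at most $\lambda\le c$ changes each $\Pi_s$ by at most $C\lambda$ in norm.*

*Proof:* For $a,a'\in\mathbb R^2$ and $s,s'$ as in (P3), we claim that

$$\begin{aligned}\mathrm{dist}(V(s)a+V'(s)a',\,T)&\ge c(|a|+|a'|),\\ \mathrm{dist}(V(s)a+V(s')a',\,T)&\ge c_\gamma(|a|+|a'|).\end{aligned}\tag{13}$$

With $a'=0$, we claim the first bound on all of $[0,\pi n]$.

Subtract an element of $T$ from the vector in question. Whenever the formula at $\omega_j$ is used, merge the $j$th block of that element with the corresponding columns into one cluster and its conjugate. Lemma 1(a) separates all the resulting clusters. By compactness, it remains to check real linear independence within each cluster.

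This is clear for the ordinary and endpoint columns. At $\omega_j$ there are two cases.

- The space $\mathcal H_p+\mathcal H_{p'}$ has dimension 7 for $p\ne p'$, by (12).
- The space $\mathcal H_p+\mathbb R\partial_p\Phi_1^p+\mathbb R\partial_p\Phi_2^p$ has dimension 7. For $p\ne0$ it contains $\mathcal T+\mathbb Ce^{ipu}+\mathbb Cue^{ipu}$. For $p=0$ it is spanned by $1,i,iu,u,u^2,iu^2,iu^3$.

This proves (13).

Put $\tilde V=P^\perp V$, so that $\Pi=\tilde V(\tilde V^{\mathsf T}\tilde V)^{-1}\tilde V^{\mathsf T}$. The derivatives of $V$ are bounded, and so (13) gives (P1). The identity $\Pi'\tilde Va=(I-\Pi)\tilde V'a$ gives (P2). The second bound in (13) keeps unit vectors of the two planes $c_\gamma$ apart, which gives (P3).

Each column of $V(s)$ has the form $n^{-1/2}\mathrm{Re}(He_{s/n})$ with $[H]\le C$, and $\|\Pi_sv\|\le C|V(s)^{\mathsf T}P^\perp v|$. So (P4) follows from the dual form of (6).

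For (P5), use the same type of columns for both signals. By (6), the matrices $J$ and $[J,V(s)]$ change by $O(\lambda)$. Their singular values lie in $[c,C]$, so the projectors onto their ranges also change by $O(\lambda)$. □

### E. Linearization of an Arbitrary Fit

A *remainder of size $\varrho$* is a vector $\rho=\sum_jB_j\rho_j$ with $\sum_j[\rho_j]\le\varrho$. By (5), it satisfies

$$\|\rho\|\le\varrho,\qquad|\langle w,\rho\rangle|\le\varrho\|w\|_*,\quad\text{where }\ \|w\|_*=n^{-1/2}\sup_{\omega,\,k\le n}\Big|\sum_{t\le k}w_te^{i\omega t}\Big|.\tag{14}$$

Let $\Psi_j(\theta_j)=B_j\big((A_j+\zeta_j)e^{i\tau_ju/A_j}\big)$ and $\Psi(\theta)=\sum_j\Psi_j(\theta_j)\in\mathcal M_K$. The inequality $|e^{ix}-1|\le|x|$ gives

$$\Psi_j(\theta_j)-f_j=B_j(\zeta_j+i\tau_ju+\rho_j),\qquad[\rho_j]\le C|\theta_j|^2/\sqrt E.\tag{15}$$

Conversely, let $g_j$ be a sinusoid whose frequency is within distance $\delta_0$ of $\omega_j$. Then $g_j=\Psi_j(\theta_j)$ for some $\theta_j$ with $|\tau_j|\le\delta_0A_j$. The difference $g_j-f_j=B_jH$ consists of a pair and its conjugate. Since $H(0)=\zeta_j$ and $H'(0)=i\tau_j+i\zeta_j\tau_j/A_j$, we have $|\theta_j|\le C[H]$.

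**Lemma 4:** *There are constants $c_0,C_1>0$ with the following properties. In (a) and (b), $g\in\mathcal M_{K+1}$, $h=g-f$, and $\rho$ is a remainder of size $C\|h\|^2/\sqrt E$.*

*(a) If $\|h\|^2>c_0E$, then $h=v+y+\rho$, where $v\in T$, $y\in\mathcal M_m$, $m\le C\|h\|^2/E$, and $\|v\|+\|y\|\le C\|h\|$.*

*(b) If $\|h\|^2\le c_0E$, then $h=v+\rho$ with $v\in\mathcal C_s$ for some $s$. If also $g\in\mathcal M_K$, its components are $\Psi_j(\theta_j)$ with $|\theta|\le C\|h\|$, and one can take $v=J\theta$.*

*(c) For $v\in T$ there is $g\in\mathcal M_K$ such that $g-f-v$ is a remainder of size $C\|v\|^2/\sqrt E$. The same holds with $g\in\mathcal M_{K+1}$ for $v\in\mathcal C_s$, provided $0<s<\pi n$ and $|s-n\omega_j|^2>C_1\|v\|/\sqrt E$ for all $j$.*

*Proof:* Whenever possible, match $f_j$ with a component $g_j$ of $g$ whose frequency is within distance $\delta_0$ of $\omega_j$. By Lemma 2, at most $C\|h\|^2/E$ indices are unmatched. Choose $c_0$ so that this bound is below one in case (b).

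(a) The unmatched components of $f$ and $g$ number at most $C\|h\|^2/E$. Apply Lemma 1(b) with their contribution to $h$ as $y_0$. Let $y$ be $y_0$ plus those differences $g_j-f_j$ of which a pair is omitted. The remaining indices satisfy $\sum|\theta_j|^2\le C\|h\|^2$, and (15) supplies $v$ and $\rho$. By (6), the sum of their differences has norm at most $C\|h\|$. Hence so does $y$.

(b) For $g\in\mathcal M_K$, use (8) and (15). Otherwise one component $g_0$, with frequency $\nu\in[0,\pi]$, is left over. If $d(\nu,\Omega)\ge1$, apply Lemma 1(a) with $y_0=g_0$, and take $v=J\theta+g_0$.

Now suppose $d(\nu,\omega_j)<1$. Write $g_0+g_j=B_j(A_j+H)$, where $A_j+H$ is a combination of $e^{ip_1u}$ and $e^{ip_2u}$ with $|p_l|\le1$. Lemma 1(a), with $y_0=B_jH$, gives

$$\|H\|_{C^2}^2+\textstyle\sum_{k\ne j}|\theta_k|^2\le C\|h\|^2 .$$

With $p=p_1+p_2$ and $q=p_1p_2$, we have

$$H''-ipH'=q(A_j+H).\tag{16}$$

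It follows that $|q|A_j\le C\|h\|$. Let $H_0\in\mathcal H_p$ solve $H_0''-ipH_0'=qA_j$ with the same initial data as $H$. Their difference solves the same equation with right side $qH$ and zero initial data. Hence

$$[H-H_0]\le C|q|[H]\le C\|h\|^2/\sqrt E .$$

Use $B_jH_0\in\mathcal C_{n\omega_j+p}$ for this block and (15) for the others.

(c) For $v=J\theta$ take $g=\Psi(\theta)$. If $|s-n\omega_j|\ge1$ for all $j$, then $v=J\theta+g_0$ for a sinusoid $g_0$, and $|\theta|\le C\|v\|$ by Lemma 1(a). Take $g=\Psi(\theta)+g_0$.

Otherwise $p=s-n\omega_j\in(-1,1)$ for some $j$, and the $j$th block of $v$ is $B_jH_0$ with $H_0\in\mathcal H_p$. Lemma 1(a) bounds $\|H_0\|_{C^2}$ and the coefficient vector of the other blocks by $C\|v\|$. Define the real number $q$ by $H_0''-ipH_0'=qA_j$. Then $|q|\le C\|v\|/\sqrt E$, so $p^2>4|q|$ if $C_1$ is large.

Let $H$ solve (16) with the initial data of $H_0$. The polynomial $X^2-pX+q$ has distinct real roots, so $B_j(A_j+H)$ is a sum of two sinusoids. The difference $H_1=H-H_0$ solves $H_1''-ipH_1'-qH_1=qH_0$ with zero initial data. Thus $[H_1]\le C\|v\|^2/\sqrt E$. Use $\Psi_k$ for the other blocks. □

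### F. The Maximum of the Field

Solving $U'=(\Pi'\Pi-\Pi\Pi')U$ gives an orthonormal frame $U(s)\in\mathbb R^{n\times2}$ for the range of $\Pi_s$, with $U'=\Pi'U$ and $U^{\mathsf T}U'=0$. The area swept by the unit circles over a set $D$ is therefore

$$\mathcal A(D)=\int_D\int_0^{2\pi}\|U'(s)(\cos\phi,\sin\phi)^{\mathsf T}\|\,d\phi\,ds,\tag{17}$$

and $\mathcal A=\mathcal A([0,\pi n])$.

We will use the following *net bound*. Let $L_s$, $s\in[0,\pi n]$, be matrices of bounded rank, independent of $\xi$, with $\|L_s'\|\le C$ and $\|L_s\|\le\varrho$, where $\varrho\ge1/n$. Then $\max_s\|L_s\xi\|\le C\varrho\sqrt{\ln n}$ with probability $1-O(n^{-2})$. This follows from a union bound on a grid of mesh $n^{-2}$ and the event $\|\xi\|\le2\sqrt n$.

**Lemma 5:** *Let $D\subset[0,\pi n]$ be a union of disjoint closed intervals of length at least one. Let $\Pi_s$ be any smooth rank two orthogonal projectors satisfying (P1)–(P4) on $D$, with constants independent of $n$. Put $Y(s)=\frac12\|\Pi_s\xi\|^2$. For $z=z_n+O(1)$,*

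$$\Pr[\max_DY\le z]=\exp\big(-\mathcal A(D)\ell(z)\big)+o(1),\qquad\ell(z)=\frac{\sqrt z\,e^{-z}}{2\pi^{3/2}}.$$

*Proof:* Let $Z=U^{\mathsf T}\xi$, so that $Y=|Z|^2/2$. At each point, $Z$ is standard normal, and $Z'$ is independent of it with covariance $\Sigma=U'^{\mathsf T}U'\ge cI$.

*Step 1: high excursions are concave.* Consider an interval $I$ with left endpoint $s_0$ and length at most a small constant $\gamma_0$. Write

$$Z(s)=U(s)^{\mathsf T}U(s_0)Z(s_0)+W(s).$$

The process $W$ is independent of $Z(s_0)$, and $W(s_0)=0$. Put $R=|Z(s_0)|$ and $S=\max_I(|W'|+|W''|)$. Since $S\le C(|W'(s_0)|+|W''(s_0)|+\int_I|W'''|)$, (P1) gives $\Pr[S>x]\le Ce^{-cx^2}$.

At $s_0$, the matrix $U(s)^{\mathsf T}U(s_0)$ and its first two derivatives are the identity, $0$ and $-\Sigma$. Hence, on $I$,

$$|Z|\le R+\gamma_0S,\qquad Y''\le-cR^2+C(\gamma_0R^2+RS+S^2).$$

So there is $c_2>0$, independent of small $\gamma_0$, such that $Y$ is concave on $I$ whenever $S\le c_2R$.

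Let $\mathcal B$ be the event that $\max_IY>z$ and $Y$ is not concave on $I$. On $\mathcal B$, either $S>\sqrt{2z/\gamma_0}$, or both $R\ge(1-\sqrt{\gamma_0})\sqrt{2z}$ and $S\ge c_2\sqrt{z/2}$. By independence, $\Pr[\mathcal B]\le Ce^{-(1+c)z}$ once $\gamma_0$ is fixed small enough.

*Step 2: one interval.* We use an integrated form of the upcrossing count of [4]. Let $X=\int_I(Y')^+\mathbf 1\{Y>z\}\,ds$. Conditioning on $Z(s)$ gives

$$\mathbb EX=\frac{\mathcal A(I)}{(2\pi)^{3/2}}\int_z^\infty\sqrt{2x}\,e^{-x}dx=(1+o(1))\mathcal A(I)\ell(z).$$

We always have $(\max_IY-z)^+\le(Y(s_0)-z)^++X$, with equality outside $\mathcal B$. Here $\mathbb E(Y(s_0)-z)^+=e^{-z}$. Each moment of $X$ is bounded, so Hölder's inequality gives $\mathbb E[X\mathbf 1_{\mathcal B}]=O(e^{-z})$. Since $\mathcal A(I)\ge c|I|$, we obtain

$$\mathbb E(\max_IY-z)^+=(1+o(1))\mathcal A(I)\ell(z),$$

uniformly over intervals whose length is bounded below.

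The left side is the integral of the monotone tail of $\max_IY$ from $z$ to $\infty$. Take its difference quotients on each side of $z$, and let their step tend to zero after $n\to\infty$. This gives, with the same uniformity,

$$\Pr[\max_IY>z]=(1+o(1))\mathcal A(I)\ell(z).\tag{18}$$

*Step 3: asymptotic independence.* Partition $D$ into cells of length between $\gamma_0/2$ and $\gamma_0$. Remove from each cell its final piece of length $\gamma<\gamma_0/4$. By (18), an exceedance occurs in the removed pieces with probability $O(\gamma)$. If the processes on the trimmed cells were independent, (18) would give the lemma up to $O(\gamma)$.

Replace $s$ and the angle in (17) by grids of mesh $(\ln n)^{-2}$. By the net bound, this changes $\max Y$ by $O(1/\ln n)$ w.h.p., under both the true law and the law with independent cells. We are left with $O(n\ln^4n)$ standard normal variables. By (P4), their correlations satisfy $\sum_j\rho_{ij}^2\le C\ln^4n$ for each $i$.

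The normal comparison lemma [17, Theorem 4.2.1] bounds the difference between the two distribution functions of their maximum, at level $\sqrt{2z}$, by

$$C\sum|\rho_{ij}|(1-\rho_{ij}^2)^{-1/2}\exp\Big(-\frac{2z}{1+|\rho_{ij}|}\Big),$$

summed over pairs in different cells. There are $O(n\ln^8n)$ pairs with $|\rho_{ij}|>1/4$, and by (P3) each contributes at most $C_\gamma n^{-1-c_\gamma}$. By Cauchy–Schwarz, the other pairs contribute $O(n^{3/2-8/5}\ln^8n)$ in total. Both contributions tend to zero. Letting $\gamma\to0$ completes the proof. □

### G. Proof of Theorem 1

Put $M=\frac12\max_s\|\Pi_s\xi\|^2=\frac12\sup\eta^2$. By (P1), the two end intervals of length one have area $O(1)$, and the maximum over them is $O_P(1)$. Also $\mathcal A\,\ell(z_n+x)=(1+o(1))(n_{\rm eff}/n)e^{-x}$ for fixed $x$. So Lemma 5 proves (ii) with $M$ in place of $G_K$. Properties (P1) and (P2) give $cn\le n_{\rm eff}\le Cn$, and uniformity in $x$ follows by monotonicity. It remains to prove (i), which then implies (ii), and the rest of (iii).

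*Step 1: shifting the base point.* Put $\lambda=\sqrt{\ln n/E}$. Define $\theta^0$ by $J\theta^0=P\xi$. This Gaussian vector has covariance at most $CI$ and is independent of $r=P^\perp\xi$. Let

$$f^0=\Psi(\theta^0),\qquad b=f+J\theta^0-f^0,\qquad w=\mathbf x-f^0=r+b .$$

We work on the event $\max_j|\theta_j^0|\le C\sqrt{\ln n}$, which holds w.h.p. The scaled frequencies and phases of $f^0$ then differ from those of $f$ by $O(\lambda)$. So Lemmas 1–4 apply to $f^0$, with $\epsilon/2$ and $E/4$. We mark the corresponding objects by a superscript $0$.

By (6) and (15), $\mathbb E\|b\|^2\le CK/E$. Since $P^0\le CJ^0J^{0\mathsf T}$ and $P^\perp J=0$,

$$\mathbb E\big[\|P^0r\|^2\mid\theta^0\big]=\operatorname{tr}(P^0P^\perp)\le C\|J^0-J\|_F^2\le C|\theta^0|^2/E .$$

By (A2) and Markov's inequality, w.h.p.

$$\|b\|+\|P^0w\|\le0.05\sqrt{\ln n}.\tag{19}$$

Now condition on $\theta^0$, which leaves the law of $r$ unchanged. The net bound, (P1), (P5) and (19) give, w.h.p.,

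$$\|w\|_*+\max_{s,\ k\le2}\|(\Pi_s^0)^{(k)}w\|\le C\sqrt{\ln n},\qquad\max_s\|(\Pi_s^0-\Pi_s)r\|\le C\lambda\sqrt{\ln n}.\tag{20}$$

*Step 2: correlation with sparse sums.* We claim that w.h.p.

$$|\langle w,y\rangle|\le C\sqrt{m\ln n}\,\|y\|\qquad\text{for all }m\ge1,\ y\in\mathcal M_m.\tag{21}$$

By (19) it suffices to treat $r$. Since $\|r\|\le2\sqrt n$ w.h.p., we may assume $2m\le n$.

Each $y\in\mathcal M_m$ satisfies a linear recurrence of order $2m$. Its entries are thus polynomials of degree at most $n$ in $4m$ real parameters. Warren's theorem [16] states that $N\ge k$ real polynomials of degree at most $n$ in $k$ variables have at most $(4enN/k)^k$ strict sign patterns.

Let $\mathcal X$ be a maximal $1/n$-separated set of unit vectors in $\mathcal M_m$. By volume, $|\mathcal X|\le(3n)^n$. A random hyperplane through the origin separates two given members with probability at least $1/(\pi n)$. By a union bound, some $n^3$ hyperplanes strictly separate all pairs. Warren's theorem then gives $|\mathcal X|\le(4en^4)^{4m}$. A Gaussian union bound over $\mathcal X$ and $m$ proves (21).

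*Step 3: maximizing the likelihood.* For $h=g-f^0$ put $\Gamma(g)=\langle w,h\rangle-\frac12\|h\|^2$. Then $R_k=\|w\|^2-2\sup_{\mathcal M_k}\Gamma$, and $\Gamma(f^0)=0$.

Let $g\in\mathcal M_{K+1}$. In case (a) of Lemma 4, the bounds (14) and (19)–(21) give $\langle w,h\rangle\le C\lambda\|h\|^2$, so $\Gamma(g)<0$. In case (b) they give

$$\langle w,h\rangle\le C\sqrt{\ln n}\,\|h\|+C\lambda\|h\|^2 .$$

Therefore

$$\Gamma(g)\ge0\ \Longrightarrow\ \|g-f^0\|\le C\sqrt{\ln n}.\tag{22}$$

For such $g$ the remainder has size $O(\lambda\sqrt{\ln n})$, and

$$\Gamma(g)=\langle w,v\rangle-\tfrac12\|v\|^2+O(\lambda\ln n).$$

Maximizing over $v\in T^0$ or $v\in\mathcal C_s^0$ proves the upper bounds in

$$\begin{aligned}\sup_{\mathcal M_K}\Gamma&=\tfrac12\|P^0w\|^2+O(\lambda\ln n),\\ \sup_{\mathcal M_{K+1}}\Gamma&=\tfrac12\|P^0w\|^2+\tfrac12\max_s\|\Pi_s^0w\|^2+O(\lambda\ln n).\end{aligned}\tag{23}$$

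For the lower bounds, apply Lemma 4(c) to $v=P^0w$ and to $v=P^0w+\Pi^0_sw$. This covers every interior $s$ farther than $C\sqrt\lambda$ from all $n\omega_j^0$, and the endpoints follow by continuity.

If the maximum of $\|\Pi_s^0w\|^2$ is attained in an excluded interval, the first derivative vanishes there. The second derivative is $O(\ln n)$ by (20). Moving $s$ by $O(\sqrt\lambda)$ out of that interval therefore costs only $O(\lambda\ln n)$. This proves (23), and so

$$G_K=\tfrac12\max_s\|\Pi_s^0w\|^2+O(\lambda\ln n).$$

*Step 4: removing the bias.* We have

$$\Pi_s^0w=\Pi_sr+(\Pi_s^0-\Pi_s)r+\Pi_s^0b,\qquad\Pi_sr=\Pi_s\xi .$$

Divide $[0,\pi n]$ at the integers into cells. Call a cell exceptional if $\|\Pi_s^0b\|>n^{-1/3}$ somewhere in it. By (P4), applied separately to even and odd cells, there are at most $Cn^{2/3}\|b\|^2=O(n^{2/3}\ln n)$ exceptional cells. They are determined by $\theta^0$, and hence independent of $r$.

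At each point, $\Pr[\|\Pi_sr\|>1.2\sqrt{\ln n}]=n^{-0.72}$. A grid of mesh $1/\ln n$ and the net bound for $\Pi'_s$ show that w.h.p. $\|\Pi_sr\|\le1.25\sqrt{\ln n}$ on the exceptional cells. By (19) and (20), also $\|\Pi_s^0w\|\le1.35\sqrt{\ln n}$ there.

On the other hand, the limit law of $M$ gives $\max_s\|\Pi_sr\|\ge1.4\sqrt{\ln n}$ w.h.p. Outside the exceptional cells, the two norms differ by at most $C\lambda\sqrt{\ln n}+n^{-1/3}=o(1)$. Both maxima are therefore attained outside these cells, and differ by at most this amount. Squaring proves (i).

*Step 5: the expansion of $n_{\rm eff}$.* The columns of $V(s)$ are ordinary outside a set of length $2K+2$, on which the inner integral in (17) is bounded. Where they are ordinary, that integral is a Lipschitz function of the Gram matrix of $P^\perp[V,V']$, whose eigenvalues lie in $[c,C]$ by (13).

Omitting $P^\perp$ changes this matrix by at most $\|P[V,V']\|_F^2$. By Parseval's identity, the integral of this quantity over $s$ is $O(\dim T)$. Dropping the oscillatory sums and replacing the other sums by integrals changes the matrix by a further $O(1/\min(s,\pi n-s))$.

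The resulting matrix corresponds to $\Sigma=I/12$, because $\int_0^1(u-\frac12)^2du=\frac1{12}$. Thus

$$\mathcal A=\pi n\cdot\frac{2\pi}{\sqrt{12}}+O(K+\ln n),$$

which is the first assertion of (iii).

*Step 6: the upper bound on $n_{\rm eff}$.* We relate area to zeros of a random polynomial, in the spirit of [18]. Let $r_1,r_2$ be independent copies of $r$. By the spherical Crofton formula [19], the expected number of points $(\omega,\phi)$ with $\mathbf u(\omega,\phi)\perp r_1,r_2$ is $\mathcal A/(2\pi)$. At such a point, $\omega$ is a zero of

$$\Delta(\omega)=\det\big(\langle r_k,\cos(\omega t+\phi)\rangle,\ \langle r_k,\sin(\omega t+\phi)\rangle\big)_{k=1,2}.$$

This determinant does not depend on $\phi$. It is $\sin\omega$ times a polynomial of degree at most $n-2$ in $\cos\omega$, and almost surely it is not identically zero.

Take $\phi=\phi_j$. Since $r_k\perp T$, the first column vanishes at $\omega_j$, and the second vanishes there to second order. So each $\omega_j$ is a zero of order at least three. This leaves at most $n-2-3K$ other zeros in $(0,\pi)$.

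Each of these zeros gives either two points or a full circle. Circles have probability zero, since the expected count is finite. Hence $\mathcal A\le4\pi(n-3K)$, which completes (iii). □

### H. Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2:* By (22) and Lemma 4(b), w.h.p. every $g\in\mathcal M_K$ with $\Gamma(g)\ge0$ lies in the compact set $\{\Psi^0(\theta):|\theta|\le C\sqrt{\ln n}\}$. So a least squares fit exists, and its scaled frequencies and phases are within $O(\lambda)$ of the true ones.

By (P5), its projectors satisfy $\|\hat\Pi_s-\Pi_s\|\le C\lambda$. Their second derivatives are bounded, so difference quotients with step $\sqrt\lambda$ give $\|\hat\Pi_s'-\Pi_s'\|\le C\sqrt\lambda$. By (17), $\hat n_{\rm eff}=n_{\rm eff}+O(n\sqrt\lambda)$.

Next, (19), (23) and the independence of $r$ and $b$ give

$$R_K=\|r\|^2+O_P(\ln n)=n-3K+O_P(\sqrt n).$$

Since $\tilde G_K=-\frac n2\ln(1-2G_K/R_K)$ and $G_K=O_P(\ln n)$, relation (3) follows. Theorem 1 now gives the two false alarm limits. □

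*Proof of Proposition 1:* The points of $\Omega$ have spacing $\pi/K$, and the amplitudes equal one, so (A1) and (A2) hold. By Theorem 1(iii),

$$\limsup\frac{n_{\rm eff}}n\le0.28\cdot\frac{4\sqrt3}\pi<0.62 .$$

This gives the bound for $G_K$.

For $M_{\rm NK}$, fix $\delta\in(0,1)$. Let $D$ be the set of $s\in[1,\pi n-1]$ with $|s-n\omega_j|\ge\delta$ for all $j$. By Lemma 1(a), the bounds (13) hold on $D$ for the ordinary columns, with constants depending on $\delta$. They remain true with the subspace $V_K\subset T$ in place of $T$. The planes of the field (1) therefore satisfy (P1)–(P4) on $D$, and Lemma 5 applies to them.

Let $t_0=(n+1)/2$. Every vector of $V_K$ is even about $t_0$. So each plane has an orthonormal frame consisting of an even vector and the normalized odd vector $\sin(s(t-t_0)/n)$, and this frame satisfies $U^{\mathsf T}U'=0$.

The derivative of the odd column is orthogonal to that of the even column, and its norm is $12^{-1/2}+O(1/\min(s,\pi n-s))$. Keeping only this column in (17), and using $\int_0^{2\pi}|\sin\phi|\,d\phi=4$, gives

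$$\frac{\sqrt3}{\pi^2}\mathcal A(D)\ge\frac2{\pi^2}(\pi n-2\delta K)-O(\ln n).$$

Apply Lemma 5 and let $\delta\to0$. This yields $\limsup\Pr[M_{\rm NK}\le z_n]\le e^{-2/\pi}$. □
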